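# On the bounded diameter forest polytope for trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a tree with positive edge lengths, and let $d\ge 0$. A $d$-forest is an edge set of $T$ whose components have diameter at most $d$. For unit lengths, the 2-forests are the star forests, whose polytope was described by Aider *et al.* using $M$-tree inequalities. We ask whether such a description exists for every diameter, and show that it does. The $d$-forest polytope of $T$ is given by the trivial inequalities and one 0/1 inequality for each subtree whose leaves are pairwise more than $d$ apart. This system is totally dual integral and can be separated in polynomial time, and the polytope has the integer decomposition property. We determine the facets when no edge is longer than $d$. The description and both integrality properties extend to multicuts in trees, provided that the demand graph is perfect and has nested neighborhoods across every edge of the tree.

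**Mathematics Subject Classification.** 90C27, 90C57, 05C17.

**Keywords.** Star forest, bounded diameter, multicut, perfect graph, total dual integrality.

## 1. Introduction

Let $T=(V,E)$ be a tree with $n\ge2$ nodes and edge lengths $\ell_e>0$, and let $d\ge0$. A set $F\subseteq E$ is a *$d$-forest* if every component of $(V,F)$ has diameter at most $d$. We denote by $P_d(T)$ the convex hull of the incidence vectors of the $d$-forests. With unit lengths, the 1-forests are the matchings and the 2-forests are the star forests. Maximum weight star forests were studied by Nguyen *et al.* [12] in connection with sequence alignment.

An *$M$-tree* is a tree in which each inner node has exactly one leaf as a neighbor. Aider *et al.* [2] proved that the star forest polytope of a tree is described by nonnegativity and one inequality for each $M$-tree it contains. The leaves of an $M$-tree with more than one edge are pairwise at distance at least three, so a star forest must separate all of them. This suggests the following question.

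> *Is $P_d(T)$ always described by the trivial inequalities and the subtrees whose leaves are pairwise more than $d$ apart?*

Several related results are known. Meir and Moon [11] proved that distance covering and distance packing numbers of a tree coincide, which settles the cardinality problem for unit lengths and even $d$. Bárány *et al.* [4] and Aghezzaf *et al.* [1] studied weighted packings of subtrees by dynamic programming and by formulations with additional variables.

The complement of a $d$-forest is a multicut. The multicut problem is $NP$-hard even on stars [9], and Chimani *et al.* [5] found facets with arbitrarily large coefficients on trees. Apollonio [3] characterized the instances on trees for which path inequalities suffice. The inequalities used here are, after complementing variables, the tree inequalities known from the multiway cut polyhedron, studied by Chopra and Rao [6]. Erdős and Székely [8] gave a min–max theorem for weighted multiway cuts in trees. We know of no earlier description of $P_d(T)$ in the edge variables for general $d$, even with unit lengths.

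In this paper, we answer the question affirmatively. The answer depends on two properties of the graph joining the nodes that are too far apart: it is perfect, and its neighborhoods across each edge of $T$ are nested. For every graph with these two properties, we prove that the tree inequalities and the trivial inequalities form a totally dual integral (TDI) description. We also prove that the polytope has the integer decomposition property. Special cases are the tree theorem of [2], multiway cuts in trees and, when $T$ is a star, the clique description of the stable set polytope of a perfect graph. The proofs use Lovász's results on perfect graphs [10] and do not use [2].

Section 2 introduces the general model. Section 3 proves the two main theorems and examines their hypotheses. Section 4 applies them to $P_d(T)$, characterizes its facets and gives a separation algorithm.

We close this section with some notation. For a vector $x$ and an index set $S$, let $x(S)=\sum_{s\in S}x_s$. For $K\subseteq V$, let $E(K)$ be the set of edges of $T$ with both ends in $K$. For a subtree $\tau$, let $x(\tau)$ be the sum of $x$ over its edges. If $\tau$ has an edge, $\lambda(\tau)$ and $\iota(\tau)$ denote its numbers of leaves and of inner (non-leaf) nodes.

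We root $T$ at a node $r$. The set $D_v$ consists of $v$ and its descendants, and $O_v=V\setminus D_v$. For $v\neq r$, the edge from $v$ to its parent is $e_v$. In a graph $G$, the set $N_G(S)$ consists of the nodes adjacent to some node of $S$, and we say that $S$ *sees* $t$ if $t\in N_G(S)$. Families may have repeated members.

## 2. Basic properties and integer programming formulation

### 2.1. Conflict graphs

Let $H$ be a simple graph on $V$, called the *conflict graph*. A set $F\subseteq E$ is an *$H$-forest* if the node set of every component of $(V,F)$ is stable in $H$. Equivalently, $E\setminus F$ is a multicut for the demand graph $H$. Let $P(T,H)$ be the convex hull of the incidence vectors of the $H$-forests. These vectors are the integer solutions of

$$0\le x_e\le1\qquad\text{for all }e\in E,\tag{2.1}$$

$$x(R)\le |R|-1\qquad\text{for all paths }R\subseteq E\text{ whose ends are adjacent in }H.\tag{2.2}$$

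We call (2.1) the *trivial inequalities*.

**Remark 2.1.** Every subset of an $H$-forest is an $H$-forest. If $T$ and $H$ have no common edge, then $P(T,H)$ contains $\mathbf 0$ and all unit vectors. In that case it is full dimensional, and each inequality $x_e\ge0$ defines a facet.

### 2.2. Nested and perfect conflict graphs

**Definition 2.2.** A graph $G$ on $V$ is *nested along $T$* if the following holds for every $e\in E$. If $A$ and $B$ are the node sets of the components of $T-e$, then the sets $N_G(a)\cap B$, $a\in A$, are totally ordered by inclusion.

The condition fails exactly when there are $a,a'\in A$ and $b,b'\in B$ such that $ab,a'b'$ are edges and $ab',a'b$ are not. It is therefore symmetric in $A$ and $B$, and it is preserved by complementing $G$.

**Remark 2.3.** Let $G$ be nested along $T$, and let $v\ne r$. Every nonempty $S\subseteq D_v$ has a *representative* $a\in S$ with $N_G(a)\cap O_v=N_G(S)\cap O_v$. Hence the sets $N_G(S)\cap O_v$, for $S\subseteq D_v$, form a chain.

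Given a family of at least $q$ subsets of $D_v$, sort it increasingly along this chain and call the first $q$ members the *$q$ lowest*. If exactly $s$ members of the family do not see a node $t\in O_v$, then exactly $\max(0,q-s)$ of the $q$ lowest members see $t$.

A graph is *perfect* if each induced subgraph has chromatic number equal to its clique number $\omega$.

**Theorem 2.4** (Lovász [10]). *Perfection is preserved by complementation, and by replacing a node with a clique of copies of that node.*

We need the following standard consequence.

**Corollary 2.5.** *A minimally imperfect graph $J$ has no distinct nodes $p,q$ with $N_J(p)\subseteq N_J(q)\cup\{q\}$.*

*Proof.* If $p$ and $q$ are not adjacent, color $J-p$ with at most $\omega(J)$ colors and give $p$ the color of $q$. Then $J$ is perfect, a contradiction. If they are adjacent, exchange $p$ and $q$ and argue in the complement of $J$, which is also minimally imperfect. □

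**Lemma 2.6.** *Let $\rho\in\mathbb R^V$, and let $H$ join distinct nodes $a,b$ when $\operatorname{dist}(a,b)>\rho_a+\rho_b$. Then $H$ is perfect and nested along $T$.*

*Proof.* Let $A,B$ be the two sides of an edge of $T$, and let $z$ be an end of that edge. Nodes $a\in A$ and $b\in B$ are adjacent exactly when

$$(\operatorname{dist}(a,z)-\rho_a)+(\operatorname{dist}(b,z)-\rho_b)>0.$$

So the sets $N_H(a)\cap B$ increase with the first term, and $H$ is nested along $T$.

Given a nonempty $U\subseteq V$, choose $u\in U$ maximizing $\operatorname{dist}(u,r)-\rho_u$. Let $a,b\in U$ be two neighbors of $u$ in the complement $\overline H$. By the four-point inequality for tree metrics, possibly after exchanging $a$ and $b$,

$$\operatorname{dist}(a,b)\le \operatorname{dist}(a,u)+\operatorname{dist}(b,r)-\operatorname{dist}(u,r)\le(\rho_a+\rho_u)+(\rho_b-\rho_u).$$

Thus $a$ and $b$ are adjacent in $\overline H$. Every induced subgraph of $\overline H$ therefore has a node whose neighbors form a clique. So $\overline H$ is chordal, hence perfect, and Theorem 2.4 applies. □

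## 3. $H$-tree inequalities and complete description of $P(T,H)$

### 3.1. $H$-tree inequalities

**Definition 3.1.** An *$H$-tree* is a subtree $\tau$ of $T$ with at least one edge, whose leaves form a clique of $H$. Its *$H$-tree inequality* is

$$x(\tau)\le\iota(\tau).\tag{3.1}$$

An $H$-forest divides $\tau$ into at least $\lambda(\tau)$ components. It therefore contains at most $|V(\tau)|-\lambda(\tau)=\iota(\tau)$ edges of $\tau$, so (3.1) is valid.

For inductive arguments, a larger family is more convenient. A *marked tree* is a pair $(\tau,Q)$, where $\tau$ is a subtree, possibly a single node, and $Q\subseteq V(\tau)$ is a nonempty clique of $H$. The nodes of $Q$ are its *marks*. Let $u(\tau,Q)=|V(\tau)\setminus Q|$ be the number of unmarked nodes.

**Lemma 3.2.** *For every marked tree, the inequality*

$$x(\tau)\le u(\tau,Q)\tag{3.2}$$

*is a sum of $H$-tree inequalities and inequalities $x_e\le1$.*

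*Proof.* We use induction on the number of edges. A single node gives the empty sum. If $\tau$ has an unmarked leaf, delete it and use $x_e\le 1$ for its edge. If $\tau$ has a marked inner node, split $\tau$ there into two smaller marked trees sharing only that node. Their inequalities add up to (3.2). In the remaining case $Q$ is the set of leaves, and (3.2) is (3.1). □

### 3.2. A grouping lemma

Both main proofs move from the leaves to the root. At each node $v$, they combine objects coming from the children of $v$. The next lemma provides one way of combining them that is good for all nodes of $O_v$ at once.

We use a dummy node $*$ with $N_G(*)=V$, so that every nonempty set sees $*$. Two disjoint sets are *completely joined* if all edges between them are present.

**Lemma 3.3.** *Let $G$ be perfect and nested along $T$, and let $v\in V$. For each child $c$ of $v$, let $\mathcal S_c$ be a finite family of nonempty stable sets of $G$ contained in $D_c$. Let $n_c(t)$ be the number of its members that see $t$. Then the members of all these families can be partitioned into groups with the following properties, where $g(t)$ is the number of groups whose union sees $t$.*

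*(i) Each group has at most one member from each $\mathcal S_c$, and its union is stable in $G$.*

*(ii) For each $t\in O_v\cup\{*\}$, there are a set $I$ of children and nodes $t_c\in O_c\cup\{*\}$ with $n_c(t_c)>0$, for $c\in I$, such that*

$$g(t)\le\sum_{c\in I}n_c(t_c),$$

*and such that the sets $A_c=N_G(t_c)\cap D_c$ are contained in $N_G(t)$ and pairwise completely joined in $G$.*

*(iii) If every member sees $v$, then in (ii) we can also require $t_c\ne *$ and $A_c\subseteq N_G(v)$.*

*Proof.* Let $\Gamma$ be the graph whose nodes are the members of the families. Two members are adjacent if they belong to the same family or if an edge of $G$ joins them. Let $\Gamma_t$ be the subgraph induced by the members that see $t$, so that $\Gamma_*=\Gamma$. Form $\Gamma^+$ by adding $O_v$ as a stable set and joining each $t\in O_v$ to the nodes of $\Gamma_t$.

We claim that $\Gamma^+$ is perfect. Suppose that it has a minimally imperfect induced subgraph $J$. By nestedness at $e_c$, any two members of $\mathcal S_c$ have comparable closed neighborhoods in $\Gamma^+$. By nestedness at $e_v$, any two nodes of $O_v$ have comparable neighborhoods. By Corollary 2.5, $J$ contains at most one member of each family and at most one node of $O_v$.

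Replace each member in $J$ by its representative from Remark 2.3. This preserves adjacency and non-adjacency to $O_v$. It does the same between members. Indeed, let $S,S'$ belong to different families, with representatives $a,a'$. If $s\in S$ is adjacent to $s'\in S'$, then $a$ is adjacent to $s'$, and hence $a'$ is adjacent to $a$. The converse is immediate. So $J$ is isomorphic to an induced subgraph of $G$, a contradiction.

Now replace each $t\in O_v$ in $\Gamma^+$ by a clique of $\omega(\Gamma)-\omega(\Gamma_t)$ copies, deleting $t$ if this number is zero. The resulting graph is perfect and has clique number $\omega(\Gamma)$. Color it with $\omega(\Gamma)$ colors, and take the color classes within $\Gamma$ as the groups. Then (i) holds. The colors on the copies of $t$ do not occur on $\Gamma_t$, so

$$g(t)\le\omega(\Gamma_t)\qquad\text{for all }t\in O_v\cup\{*\}.$$

Fix $t$ and a maximum clique $\mathcal C$ of $\Gamma_t$. Let $I$ be the set of children whose families meet $\mathcal C$. For $c\in I$, choose $S_c\in\mathcal C\cap\mathcal S_c$ so that $X_c=N_G(S_c)\cap O_c$ is smallest. If $X_c$ is empty, put $t_c=*$. Otherwise, choose $t_c\in X_c$ with the smallest neighborhood in $D_c$.

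Every member of $\mathcal C\cap\mathcal S_c$ sees $t_c$. This gives $n_c(t_c)>0$ and the inequality in (ii). By nestedness and the choice of $t_c$,

$$A_c\text{ is completely joined to }X_c.\tag{3.3}$$

If $t\ne*$, then $t\in X_c$, so $A_c\subseteq N_G(t)$. Likewise, under the hypothesis of (iii) we have $v\in X_c$, which proves (iii).

Finally, let $c,c'\in I$ be distinct, and let $a\in A_c$ and $a'\in A_{c'}$. Since $S_c$ and $S_{c'}$ are adjacent in $\Gamma$, some $s'\in S_{c'}$ lies in $X_c$. By (3.3), $a$ is adjacent to $s'$. Hence $a\in X_{c'}$, and (3.3) for $c'$ shows that $a$ is adjacent to $a'$. □

### 3.3. Complete description of $P(T,H)$

**Theorem 3.4.** *If $H$ is perfect and nested along $T$, then the trivial and $H$-tree inequalities form a TDI system that completely describes $P(T,H)$.*

*Proof.* Let $w\in\mathbb Z_+^E$. We construct an $H$-forest $F$ and a family $\mathcal M$ of marked trees such that

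$$\text{each edge }e\text{ lies in exactly }w_e\text{ members of }\mathcal M,\qquad\sum_{(\tau,Q)\in\mathcal M}u(\tau,Q)\le w(F).\tag{3.4}$$

By Lemma 3.2 and weak duality, $F$ is then optimal for maximizing $w^Tx$ over the system, and $\mathcal M$ yields an integral optimal dual solution. If $w$ has negative entries, apply this to its positive part, delete the negative edges from $F$, and add integer multiples of $-x_e\le0$ to the dual solution. So (3.4) proves the theorem.

*Step 1: the forest.* We use the usual dynamic programming potentials for packing subtrees (see [1, 4]). A *cluster at $v$* is a stable set $K$ of $H$ that induces a subtree and satisfies $v\in K\subseteq D_v$. Define, from the leaves upwards,

$$\pi_v=\max\{w(E(K))-\pi(K\setminus\{v\}) : K\text{ is a cluster at }v\}.\tag{3.5}$$

The cluster $\{v\}$ shows that $\pi_v\ge0$, and $\pi_v$ is an integer. Choose a maximizing cluster at $r$, delete it, and repeat at the top node of each remaining component. This partitions $V$ into clusters $K$ with $w(E(K))=\pi(K)$. Their edges form an $H$-forest $F$ with $w(F)=\pi(V)$.

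It remains to construct $\mathcal M$ so that each node $v$ occurs unmarked at most $\pi_v$ times.

*Step 2: the invariant.* Put $G=\overline H$, which is perfect and nested along $T$. A *piece at $v$* is a pair $(\tau,Q)$, where $\tau$ is a subtree with $v\in V(\tau)\subseteq D_v$, and $Q\subseteq V(\tau)$ is a possibly empty clique of $H$. The piece *sees* $t$ if $Q$ sees $t$ in $G$. Pieces are ordered through their sets $Q$, as in Remark 2.3.

For each $v\ne r$ we construct a family $\mathcal P_v$ of exactly $w_{e_v}$ pieces at $v$. Let $\nu_v(t)$ be the number of them that see $t$. We maintain the following property.

> (A) If $t\in O_v$ and $\nu_v(t)>0$, then some cluster $K\subseteq N_G(t)$ at $v$ satisfies $\nu_v(t)\le w_{e_v}+w(E(K))-\pi(K)$.

*Step 3: joining pieces at $v$.* Suppose that all children of $v$ have been treated. If a piece $(\tau,Q)\in\mathcal P_c$ does not see $v$, then $Q\cup\{v\}$ is a clique of $H$. In this case put $(\tau+e_c,\,Q\cup\{v\})$ into $\mathcal M$.

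The mark sets of the remaining pieces are nonempty stable sets of $G$, and all of them see $v$. Group them by Lemma 3.3. For each group, join its pieces to $v$ by the corresponding edges $e_c$, and leave $v$ unmarked. By (i), this gives $g(*)$ pieces at $v$, each with a nonempty mark set. We call them the *joined pieces*.

Fix $t\in O_v\cup\{*\}$, and take $I$ and the nodes $t_c$ from (ii) and (iii). Since $0<n_c(t_c)\le\nu_c(t_c)$, property (A) gives a cluster $K_c\subseteq A_c$ at each $c\in I$. These clusters are cliques of $G$, completely joined to each other and to $v$. Hence $K_t=\{v\}\cup\bigcup_{c\in I}K_c$ is a cluster at $v$. It satisfies $K_t\setminus\{v\}\subseteq N_G(t)$, and

$$g(t)\le\sum_{c\in I}\bigl(w_{e_c}+w(E(K_c))-\pi(K_c)\bigr)=w(E(K_t))-\pi(K_t\setminus\{v\}).\tag{3.6}$$

For $t=*$, (3.5) and (3.6) give $g(*)\le\pi_v$. If $v=r$, put all joined pieces into $\mathcal M$ and stop.

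*Step 4: choosing $\mathcal P_v$.* If $v\ne r$, consider the following candidates:

- the $g(*)$ joined pieces;
- $\pi_v-g(*)$ copies of the single node $v$, unmarked;
- $w_{e_v}$ copies of the single node $v$, marked.

Let $\mathcal P_v$ consist of the $w_{e_v}$ lowest candidates. Put the unselected joined pieces into $\mathcal M$, and discard the other unselected candidates.

To verify (A), let $t\in O_v$ with $\nu_v(t)>0$. Then $v\in N_G(t)$, since otherwise the last $w_{e_v}$ candidates would not see $t$ and Remark 2.3 would give $\nu_v(t)=0$. Thus $K_t\subseteq N_G(t)$, and exactly $\pi_v-g(t)$ candidates do not see $t$. By Remark 2.3 and (3.6),

$$\nu_v(t)=w_{e_v}-\pi_v+g(t)\le w_{e_v}+w(E(K_t))-\pi(K_t).$$

This proves (A).

*Step 5: counting.* Each piece of $\mathcal P_v$ receives the edge $e_v$ and ends up in exactly one member of $\mathcal M$. By (i), different pieces of $\mathcal P_v$ end up in different members. So $e_v$ lies in exactly $w_{e_v}$ members. Moreover, at most $\pi_v$ unmarked copies of each node $v$ were created. Since $\pi(V)=w(F)$, we obtain (3.4). □

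**Corollary 3.5.** *Let $H$ be perfect and nested along $T$, and let $w\in\mathbb Z_+^E$. The minimum weight of a multicut equals the maximum of $\sum_\tau(\lambda(\tau)-1)$ over all families of $H$-trees that use each edge $e$ at most $w_e$ times.*

*Proof.* A multicut contains at least $\lambda(\tau)-1$ edges of each $H$-tree $\tau$, so the maximum is at most the minimum. Conversely, decompose the family in (3.4) into $H$-trees and single edges by Lemma 3.2. Subtracting the right-hand sides from the numbers of edges gives

$$w(E\setminus F)\le\sum_\tau\bigl(|E(\tau)|-\iota(\tau)\bigr)=\sum_\tau(\lambda(\tau)-1),$$

where the sums run over the resulting $H$-trees. □

### 3.4. Integer decomposition

We now apply the grouping lemma to $H$ itself.

**Theorem 3.6.** *Let $H$ be perfect and nested along $T$, and let $k$ be a positive integer. Every integer vector $b\in kP(T,H)$ is a sum of $k$ incidence vectors of $H$-forests.*

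*Proof.* Throughout this proof, "sees" refers to $H$. We have $0\le b_e\le k$ for all $e$. By (3.2), every marked tree satisfies

$$\varepsilon(\tau,Q):=b(\tau)-k\,u(\tau,Q)\le0.$$

For each $v$, we construct $k$ $H$-forests in $E(D_v)$ whose incidence vectors sum to $b$ on $E(D_v)$. Consider the node sets of their $k$ components containing $v$, and let $m_v(t)$ be the number of these sets that see $t$. We maintain the following property.

> (B) If $t\in O_v\cup\{*\}$ and $m_v(t)>0$, then some marked tree with $v\in V(\tau)\subseteq D_v$ and $Q\subseteq N_H(t)$ satisfies $m_v(t)\le k+\varepsilon(\tau,Q)$.

Suppose that all children of $v$ have been treated. For each child $c$, let $\mathcal S_c$ consist of the $b_{e_c}$ lowest of the $k$ components containing $c$. For $t\in O_c\cup\{*\}$ we have

$$n_c(t)=\max(0,\ b_{e_c}-k+m_c(t)).$$

If $n_c(t)>0$, then $m_c(t)>0$, so (B) gives a marked tree $(\tau_c,Q_c)$ with

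$$c\in V(\tau_c)\subseteq D_c,\qquad Q_c\subseteq N_H(t),\qquad n_c(t)\le b_{e_c}+\varepsilon(\tau_c,Q_c).\tag{3.7}$$

In particular, no member of $\mathcal S_c$ sees $v$. Otherwise (3.7) with $t=v$ would give a marked tree $(\tau_c+e_c,\,Q_c\cup\{v\})$ with $\varepsilon>0$.

Group the members by Lemma 3.3 with $G=H$. Let $t\in O_v\cup\{*\}$ satisfy $g(t)>0$. The set $I$ in (ii) is then nonempty. Apply (3.7) to each $t_c$, and join the resulting trees to an unmarked node $v$. By (ii), this is a marked tree $(\tau,Q)$ with $Q\subseteq N_H(t)$, and

$$g(t)\le\sum_{c\in I}\bigl(b_{e_c}+\varepsilon(\tau_c,Q_c)\bigr)=k+\varepsilon(\tau,Q).\tag{3.8}$$

Taking $t=*$ shows that there are at most $k$ groups. Add empty groups if needed, and number the groups $1,\dots,k$.

By (i), we can renumber the $k$ forests of each child $c$ so that a member of $\mathcal S_c$ in group $j$ comes from forest $j$. Define forest $j$ at $v$ as the union of the forests $j$ of all children, together with the edges $e_c$ for the children represented in group $j$. Its component containing $v$ is stable, by (i) and because no member sees $v$. Each $e_c$ is used exactly $b_{e_c}$ times.

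It remains to verify (B). If $v\in N_H(t)$, take the single node $v$, marked. Otherwise $m_v(t)=g(t)$, and (3.8) applies. The forests constructed at $r$ prove the theorem. □

**Remark 3.7.** Perfection of $H$ was used only to exclude the graph $J$ in Lemma 3.3. That graph has at most $\deg_T(v)$ nodes, whereas an imperfect graph has at least five. So if $T$ has maximum degree at most four, nestedness alone suffices for Theorems 3.4 and 3.6. This covers every graph placed on the leaves of a branch decomposition of mim-width one, in the sense of Vatshelle [13].

### 3.5. The role of the two hypotheses

**Proposition 3.8.** *Suppose that $H$ is nested along $T$ and that all its edges join leaves of $T$. Then (2.1) and (3.1) describe $P(T,H)$ if and only if $H$ is perfect.*

*Proof.* Sufficiency is Theorem 3.4. For necessity, we may assume $n\ge3$. Let $L$ be the set of leaves of $T$, and identify each leaf with its edge. The face of $P(T,H)$ on which all other edges have value 1 is the stable set polytope of $H[L]$.

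An $H$-tree $\tau$ with leaf set $Q$ has $\iota(\tau)-1$ of these other edges. On this face, its inequality becomes $x(Q)\le1$. So nonnegativity and clique inequalities describe the stable set polytope of $H[L]$. By Chvátal [7], this holds only for perfect graphs. The nodes outside $L$ are isolated, so $H$ is perfect. □

The next proposition shows that no further bipartite graph can be allowed across an edge in Definition 2.2.

**Proposition 3.9.** *Let $G$ be a bipartite graph with sides $A,B$, in which the neighborhoods of the nodes of $A$ are not totally ordered by inclusion. There are a tree $T$ and a perfect graph $H$ with the following properties: the edges of $H$ across one edge of $T$ are those of $G$, the nestedness condition holds at every other edge, and (2.1) and (3.1) do not describe $P(T,H)$.*

*Proof.* Let $T$ consist of an edge $pq$, with the nodes of $A$ attached as leaves to $p$ and those of $B$ to $q$. Obtain $H$ from $G$ by making $B$ a clique and adding $p,q$ as isolated nodes. Then $H$ is a split graph, hence perfect. The nestedness condition is automatic at pendant edges.

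Choose edges $a_1b_1,a_2b_2$ of $G$, with $a_i\in A$, such that $a_1b_2$ and $a_2b_1$ are not edges. Set

$$x_{pa_1}=x_{pa_2}=1,\qquad x_{pq}=x_{qb_1}=x_{qb_2}=\tfrac12,$$

and $x_e=0$ elsewhere. An $H$-tree with all leaves in $B$ has $x(\tau)\le1=\iota(\tau)$. Any other $H$-tree has two inner nodes and exactly one leaf in $A$. If that leaf is $a_1$ or $a_2$, the tree contains at most one of $b_1,b_2$. In every case $x(\tau)\le2$, so $x$ satisfies the system.

Any four of the five edges in the support of $x$ connect one of the pairs $a_1b_1$, $a_2b_2$, $b_1b_2$. An $H$-forest therefore contains at most three of these edges. Their $x$-values sum to $7/2$, so $x\notin P(T,H)$. □

## 4. Polyhedral results on forests of bounded diameter

### 4.1. Complete description of $P_d(T)$

Let $H_d$ join the nodes at distance greater than $d$, so that $P_d(T)=P(T,H_d)$. We call the $H_d$-trees *scattered*. They are the subtrees with at least one edge whose leaves are pairwise more than $d$ apart. Lemma 2.6 with $\rho_v=d/2$, together with Theorems 3.4 and 3.6, answers the question of the introduction.

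**Theorem 4.1.** *For every tree $T$ with positive edge lengths and every $d\ge0$,*

$$P_d(T)=\{x\in[0,1]^E:\ x(\tau)\le\iota(\tau)\text{ for all scattered subtrees }\tau\}.$$

*This system is TDI, and $P_d(T)$ has the integer decomposition property.*

**Corollary 4.2.** *Suppose that $\ell_e\le d$ for all $e$, and let $b\in\mathbb Z_+^E$. The least number of $d$-forests that cover each edge $e$ exactly $b_e$ times is the largest of the numbers $b_e$, for $e\in E$, and $\lceil b(\tau)/\iota(\tau)\rceil$, for $\tau$ scattered.*

### 4.2. Facets and $M_d$-tree inequalities

In this subsection we assume $\ell_e\le d$ for all $e$. A longer edge lies in no $d$-forest, so it can be deleted and the two sides treated separately. Under this assumption $P_d(T)$ is full dimensional, and every scattered tree has an inner node.

**Theorem 4.3.** *Suppose that $\ell_e\le d$ for all $e$. The inequality of a scattered tree $\tau$ defines a facet of $P_d(T)$ if and only if the following conditions hold.*

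- **M1:** *For each inner node $v$ of $\tau$ and each edge $e$ of $\tau$ at $v$, some path of length at most $d$ starts from $v$ with $e$ and ends at a leaf of $\tau$.*
- **M2:** *Each node outside $\tau$ that is adjacent in $T$ to an inner node of $\tau$ is within distance $d$ of a leaf of $\tau$.*

*Proof.* ($\Rightarrow$) Suppose that M1 fails for $v$ and $e$. Split $\tau$ at $v$ into the branch containing $e$ and the rest. Mark the leaves of $\tau$ in both parts, and mark $v$ in the first part only. Both parts are marked trees with at least one edge, and their inequalities (3.2) sum to that of $\tau$.

Suppose that M2 fails for a node attached to $\tau$ by an edge $f$. Then $\tau+f$ is scattered and has the same inner nodes as $\tau$. The inequality of $\tau$ is the sum of that of $\tau+f$ and $-x_f\le0$.

In both cases the inequality is a sum of two valid inequalities with linearly independent left-hand sides, so it does not define a facet.

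($\Leftarrow$) Call a $d$-forest *tight* if it contains $\iota(\tau)$ edges of $\tau$. Root $\tau$ at any of its nodes $v$. For $z\ne v$, let $h(z)$ be the distance from $z$ to the nearest leaf among $z$ and its descendants in $\tau$. By M1, $h(z)\le d$.

For each inner node $z\ne v$, select one edge $zz'$ to a child with $h(z)=\ell_{zz'}+h(z')$. Let $F_v$ be the set of selected edges. It leaves $v$ isolated, and its other components in $\tau$ are descending paths ending at leaves. The path with top node $z$ has length $h(z)$, so $F_v$ is a $d$-forest.

If $v$ is a leaf of $\tau$, then $F_v$ is tight. If $v$ is inner, then M1 gives $\ell_{vz}+h(z)\le d$ for each edge $vz$ of $\tau$, so $F_v+vz$ is a tight $d$-forest.

Let $\alpha^Tx=\beta$ be any equation satisfied by all tight $d$-forests. Comparing the forests $F_v+vz$ shows that $\alpha$ is constant on the edges of $\tau$ at each inner node. Hence it is constant on $\tau$.

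Now let $f$ be an edge outside $\tau$. To prove $\alpha_f=0$, it suffices to find a tight $F\subseteq E(\tau)$ such that $F+f$ is a $d$-forest.

- If $f$ has no end in $\tau$, take any tight $F\subseteq E(\tau)$.
- If $f$ meets $\tau$ at a leaf $v$, take $F_v$.
- If $f$ meets $\tau$ at an inner node $v$, then M2 gives an edge $vz$ of $\tau$ with $\ell_f+\ell_{vz}+h(z)\le d$. Take $F_v+vz$.

Thus $\alpha^Tx=\beta$ is a multiple of $x(\tau)=\iota(\tau)$. □

For unit lengths, the facets can be recognized from $\tau$ alone.

**Definition 4.4.** Let $d\ge2$ be an integer. An *$M_d$-tree* is a scattered tree with unit lengths that satisfies M1. That is, its leaves are pairwise more than $d$ apart, but from each inner node there is a leaf within distance $d$ in every direction.

**Corollary 4.5.** *For unit lengths and every integer $d\ge2$, the trivial inequalities and the inequalities $x(\tau)\le\iota(\tau)$, for the $M_d$-trees $\tau$ in $T$, form a minimal complete description of $P_d(T)$.*

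*Proof.* We first show that each inner node $v$ of an $M_d$-tree is within distance $d-1$ of a leaf. This is clear if $v$ is adjacent to a leaf. Otherwise, apply M1 to a neighbor $z$ of $v$ and the edge $zv$. So M2 follows from M1.

The inequalities $x_e\ge0$ define facets by Remark 2.1. The inequality $x_e\le1$ defines a facet because $\{e\}$ and all sets $\{e,f\}$ are $d$-forests. The result now follows from Theorems 4.1 and 4.3. □

For $d=2$, the proof shows that each inner node is adjacent to a leaf, and this leaf is unique because the tree is scattered. Conversely, every $M$-tree with more than one edge is an $M_2$-tree. So Corollary 4.5 recovers Theorem 3.5 of [2].

### 4.3. Separation

**Proposition 4.6.** *The system of Theorem 4.1 can be separated with $O(n^3)$ arithmetic operations.*

*Proof.* First check that $x\in[0,1]^E$. By Lemma 3.2, it then suffices to maximize $x(\tau)-u(\tau,Q)$ over the marked trees. If the maximum is positive, the decomposition in that lemma yields a violated scattered tree inequality.

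For $a\in D_v$, let $\varphi(v,a)$ be this maximum over the marked trees with $v\in V(\tau)\subseteq D_v$ in which $a$ is a mark nearest to $v$. Branches without marks contribute at most zero and can be omitted. For a child $c$ of $v$ with $a\notin D_c$, let $\psi(c,a)$ be the largest of $0$ and the numbers $x_{e_c}+\varphi(c,b)$, where $b\in D_c$ satisfies

$$\operatorname{dist}(v,b)\ge\operatorname{dist}(v,a),\qquad \operatorname{dist}(v,a)+\operatorname{dist}(v,b)>d.$$

These conditions are necessary for a nearest mark $b$ in the branch of $c$. They also ensure that marks in any two different branches are more than $d$ apart, so the branches can be chosen independently. Hence

$$\varphi(v,v)=\sum_c\psi(c,v),\qquad \varphi(v,a)=x_{e_c}-1+\varphi(c,a)+\sum_{c'\ne c}\psi(c',a)\quad\text{for }a\in D_c,$$

where the sums run over the children of $v$. There are $O(n^2)$ values, and each takes $O(n)$ operations. □

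## 5. Conclusions

The $M$-tree description of the star forest polytope of a tree is the case $d=2$ of a theorem valid for every diameter and all positive edge lengths. The underlying reason is that the conflict graph is perfect and nested along the tree. One grouping lemma gives total dual integrality when applied to the complement of this graph, and integer decomposition when applied to the graph itself.

Proposition 3.9 shows that nestedness cannot be relaxed by allowing more bipartite graphs across the edges of $T$. It is not necessary for each individual instance, however: if $T$ is a path, the system (2.1)–(2.2) is totally unimodular for every $H$. Characterizing all pairs $(T,H)$ for which the $H$-tree inequalities suffice remains open.
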